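# Tight Port Oracle Query Bounds for Independence and Ear Decomposition in Connected Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M$ be a connected matroid with $n\ge2$ elements and rank $r$, accessible only through a port oracle for an element $e$. Coullard and Hellerstein showed how to test a set for independence with $O(n^4)$ port queries in time $O(n^5)$, and how to find an $e$-based ear decomposition with $O(n^2)$ queries in time $O(n^3)$. We determine the worst-case query complexity of both problems, including the leading constants.

Our first result is a deterministic algorithm that computes the rank of a given set with at most $n\log_2\min\{r,n-r\}+8n$ queries. Conversely, an algorithm with no prior knowledge of $M$ needs $(1-o(1))\,n\log_2 n$ queries in the worst case to decide whether a given pair of elements is independent. This holds even for bounded-error randomized algorithms and series-parallel graphic matroids. Our second result is a deterministic algorithm that finds an $e$-based ear decomposition with $r(n-r)+O(n)$ queries, where $r(n-r)-n$ are necessary. It also learns binary matroid port functions with a number of membership queries that is optimal up to an additive $O(n)$. Both algorithms run in time $O(r(n-r))$ in the model used by Coullard and Hellerstein.

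## 1 Introduction

A *port oracle* for a matroid $M$ and an element $e$ tells us whether a set includes a circuit through $e$. Lehman [10] proved that the answers determine $M$ whenever $M$ is connected. Coullard and Hellerstein [8] made this theorem effective. They gave a polynomial algorithm that builds an ear decomposition from port queries, and they applied it recursively to simulate an independence oracle. Here we ask how many queries these two tasks require.

Throughout, $n$ is the number of elements of $M$, $r$ is its rank, and $\rho=\min\{r,n-r\}$. Logarithms are to base 2. The table summarizes the results for connected matroids. The lower bounds concern the worst-case number of queries and allow randomization with error probability $1/3$.

| Problem | Queries in [8] | Time in [8] | Queries here | Time here | Lower bound on queries |
|---|---|---|---|---|---|
| Independence of one set | $O(n^4)$ | $O(n^5)$ | $n\log\rho+8n$ | $O(r(n-r))$ | $(1-o(1))\,n\log n$ |
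| $e$-based ear decomposition | $O(n^2)$ | $O(n^3)$ | $r(n-r)+33n$ | $O(r(n-r))$ | $r(n-r)-n$ |

The first lower bound is the worst case over all ranks. It shows that simulating one independence query costs $(1+o(1))\,n\log n$ port queries. The dependence on $\rho$ is also tight: on connected matroids with $\rho\le\kappa$, where $3\le\kappa\le n/2$, the cost is $\Theta(n\log\kappa)$, and it is $(1+o(1))\,n\log\kappa$ as $\kappa\to\infty$. The second lower bound holds for every rank, already for binary matroids.

Both algorithms rest on one observation. Fix an ordering of $E-e$, where $E$ is the ground set, and consider the basis that the greedy algorithm would select. This basis is unknown to us. Nevertheless, port queries suffice to run a breadth-first search of its fundamental graph, starting at $e$, and the search reveals the basis as it proceeds. If a set $A$ comes first in the ordering, then one search gives the rank of $A$.

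Section 2 discusses earlier work and the application to learning. Sections 3 and 4 fix the terminology and the computational model. The search is developed in Section 5. It is applied to ear decompositions in Section 6 and to independence in Section 7. Section 8 proves the lower bound for independence, and Section 9 lists open questions.

## 2 Earlier work and the learning of binary matroid port functions

The port oracle of $M$ computes a monotone boolean function on the subsets of $E-e$. Such functions include the access structures of all ideal secret sharing schemes [4]. When $M$ is binary, the function is called a *binary matroid port* (BMP) function, and port queries are the *membership queries* of learning theory.

Angluin, Hellerstein, and Karpinski [2] showed how to learn monotone read-once formulas, which arise from series-parallel graphs. Raghavan and Schach [13] treated the port functions of all graphic matroids, with a stated time bound of $O(n^2)$. The ear decomposition algorithm of [8] learns all BMP functions in time $O(n^3)$, and ours does so in time $O(n^2)$. We know of no earlier improvement on the bounds of [8] for general matroids.

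The closest recent work is by Aprile and Ronco [3]. They find the components of a matroid with $O(n\log n)$ *independence* queries, by constructing a spanning forest of a fundamental graph, and they prove that this is optimal. They use the binary search for exchanges due to Chakrabarty, Lee, Sidford, Singla, and Wong [6] and to Nguyen [11]. In that setting a basis is found at the outset with $n$ queries. With a port oracle, finding the basis is the difficulty.

We borrow several further ideas. Exchange along an induced path is standard in matroid algorithms. Removing elements in a fixed order to isolate a circuit through $e$ is the greedy reduction of [8], and the first step of our search is an accelerated form of it. We adjust the sizes of our group tests by a doubling and halving rule in the manner of the zig-zag method of Cheng, Du, and Xu [7]. Hidden layers that must be passed in order appear in the lower bounds of Afshani et al. [1] for a variant of Mastermind, and of Chakrabarty, Graur, Jiang, and Sidford [5] for submodular minimization. Those bounds concern different oracles, and the argument in Section 8 does not depend on them.

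## 3 Matroid definitions

We follow Oxley [12]. We write $\mathrm{cl}$ for closure and $\triangle$ for symmetric difference. Let $V=E-e$. For $X\subseteq V$, put $f(X)=1$ if $e\in\mathrm{cl}(X)$, and $f(X)=0$ otherwise. Evaluating $f(X)$ is the same as making the port query $X+e$.

We assume that $e$ is neither a loop nor a coloop, so that $\rho\ge1$. This is automatic when $M$ is connected and $n\ge2$.

For a basis $B$ and an element $x\notin B$, the *fundamental circuit* $C(x,B)$ is the unique circuit in $B+x$. For $b\in B$, the set $B-b+x$ is a basis exactly when $b\in C(x,B)$. A subset of $B$ spans $x$ exactly when it contains $C(x,B)-x$.

The *fundamental graph* of $B$ is the bipartite graph on $E$ that joins each $x\notin B$ to the elements of $C(x,B)-x$. By a theorem of Krogdahl [9], its components are the components of $M$.

We also use *strong circuit elimination*: if $C_1,C_2$ are circuits, $b\in C_1\cap C_2$, and $z\in C_1\triangle C_2$, then some circuit in $(C_1\cup C_2)-b$ contains $z$.

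An *ear decomposition* is a sequence of circuits $C_1,\dots,C_p$ with union $E$ such that, for each $i\ge2$ and $F=C_1\cup\dots\cup C_{i-1}$:

- $C_i$ meets both $F$ and $E-F$; and
- no circuit $C'$ that meets both $F$ and $E-F$ has $C'-F$ properly contained in $C_i-F$.

It is *$e$-based* if every $C_i$ contains $e$. In a connected binary matroid, the incidence vectors of an ear decomposition form a basis of the circuit space [8, Claim 3.1]. They therefore determine the matroid, and they allow $f$ to be evaluated in polynomial time.

## 4 Computational model and running times

Running times refer to the model of [2] and [8], which is a unit-cost random access machine with a query instruction. The query is stored as a vector of $n$ bits, and the answer arrives in one step. The algorithm pays for each bit that it changes between queries. Our algorithms are not told $r$. Since $\rho n/2\le r(n-r)\le\rho n$, the bounds $O(\rho n)$ and $O(r(n-r))$ are the same.

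The lower bounds count only queries. A randomized algorithm must be correct with probability at least $2/3$ on each input, and its cost is the largest number of queries it makes. By averaging, for any distribution on inputs there is then a deterministic algorithm of no greater cost that is correct with probability at least $2/3$.

## 5 Searching the Fundamental Graph of an Unknown Basis

Fix a linear order $<$ on $V$. Let $B$ consist of the elements of $V$ that are not spanned by their predecessors. Because $e$ is not a coloop, $B$ is a basis of $M$. We call it the *greedy basis*.

Let $N=E-B$, let $G$ be the fundamental graph of $B$, and write $C(x)$ for $C(x,B)$. Every initial segment of $V$ is spanned by its intersection with $B$. Hence

$$b<x\quad\text{whenever } x\in N-e \text{ and } b \text{ is adjacent to } x. \tag{1}$$

We first describe the effect of exchanging along a path from $e$.

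**Lemma 5.1** *Let $e=x_0,b_1,x_1,\dots,b_k,x_k$ be an induced path in $G$, and let $B_k=(B-\{b_1,\dots,b_k\})\cup\{x_1,\dots,x_k\}$. Then $B_k$ is a basis, and the circuit $D_k=C(e,B_k)$ has the following properties.*

*(a) If $k\ge1$, then $D_{k-1}\triangle C(x_k)\subseteq D_k\subseteq (D_{k-1}\cup C(x_k))-b_k$.*

*(b) $D_k\subseteq C(x_0)\cup\dots\cup C(x_k)$, and $D_k\cap N=\{x_0,\dots,x_k\}$.*

*(c) $D_k$ contains every neighbor of $x_k$ that is adjacent to none of $x_0,\dots,x_{k-1}$.*

**Proof.** The case $k=0$ is clear, so let $k\ge1$ and use induction. The element $x_k$ is adjacent to none of $b_1,\dots,b_{k-1}$. Thus $C(x_k)\subseteq B_{k-1}+x_k$, and so $C(x_k)=C(x_k,B_{k-1})$. This circuit contains $b_k$, so $B_k$ is a basis.

By (c) for $k-1$, we also have $b_k\in D_{k-1}$. The set $(D_{k-1}\cup C(x_k))-b_k$ lies in $B_k+e$, whose only circuit is $D_k$. Strong circuit elimination now gives (a). Parts (b) and (c) follow from (a) and from (b) for $k-1$. □

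Now consider breadth-first search of $G$ from $e$. Let $K$ be the set of elements discovered so far, and let $U=E-K$. To *process* an element $v$ is to find its neighbors in $U$, which become its *children*, and to move them into $K$. Let $P(v)$ be the path from $e$ to $v$ in the search tree. Three facts hold when the processing of $v$ begins.

1. No proper ancestor of $v$ has a neighbor in $U$, since all of them have been processed.
2. The path $P(v)$ is induced, since an element becomes the child of the first of its neighbors to be processed.
3. The set $B\cap K$ is known, since it consists of the discovered elements of odd depth.

For a discovered element $y\in N$, write $B_y=B\triangle(P(y)-e)$ and $D(y)=C(e,B_y)$. Lemma 5.1 applies to these sets.

The next lemma shows how to process $v$ without knowing $B\cap U$. Let $W$ be the set of neighbors of $v$ in $U$, and put

$$Z=(B\cap K)\triangle(P(v)-e).$$

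List $U$ as $u_1,\dots,u_m$, in **decreasing** order if $v\in N$ and in **increasing** order if $v\in B$. Let $U_j=\{u_1,\dots,u_j\}$ and $W_j=W\cap U_j$.

**Lemma 5.2** *Let $0\le i<j\le m$.*

*(a) If $v\in N$, then $f(Z\cup W_i\cup(U-U_j))=1$ if and only if $W_j=W_i$.*

*(b) If $v\in B$, then $f(Z\cup(U_j-W_i))=0$ if and only if $W_j=W_i$.*

**Proof.** Let $U'=U-U_j$ in case (a), and $U'=U_j$ in case (b). In both cases $U'$ is an initial segment of $U$ under $<$.

Let $x\in N\cap U'$, and let $b$ be a neighbor of $x$. If $b\in U$, then $b\in U'$ by (1). If $b\in K$, then $b$ is not a proper ancestor of $v$, so either $b=v$ or $b\in Z$. Therefore

$$C(x)-\{x,v\}\subseteq Z\cup(B\cap U')\qquad\text{for all }x\in N\cap U'. \tag{2}$$

(a) Here $W\subseteq B$ and $B_v=Z\cup(B\cap U)$. No circuit $C(x)$ in (2) contains $v$. So the query has the same closure as
$$X=Z\cup W_i\cup(B\cap U').$$
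As $X\subseteq B_v$, it spans $e$ exactly when it contains $D(v)-e$. The part of $D(v)-e$ in $K$ lies in $Z$. The part in $U$ equals $W$, by Lemma 5.1(b) and (c). Thus the answer is 1 exactly when $W\subseteq W_i\cup U'$, that is, when $W_j=W_i$.

(b) Here $W\subseteq N$. Let $y$ be the parent of $v$, so that $B_y-v=Z\cup(B\cap U)$. Lemma 5.1(c) gives $v\in D(y)$, so $B_y-v$ does not span $e$. Lemma 5.1(b) gives $D(y)\subseteq K$, so $Z+v$ does span $e$.

Suppose $W_j=W_i$. Then no element of $N\cap(U_j-W_i)$ is adjacent to $v$. By (2), the whole query lies in $\mathrm{cl}(B_y-v)$, and the answer is 0.

Suppose instead that $x\in W_j-W_i$. Then $v\in C(x)$, and by (2) the query contains $C(x)-v$. The query therefore spans $v$. It also contains $Z$, so it spans $e$. □

Thus, once the children among $u_1,\dots,u_i$ are known, one query *tests* the block $u_{i+1},\dots,u_j$. We call the test *positive* if the block contains a child, and *negative* otherwise. The following procedure finds all the children. Its block size is governed by an integer $h\ge0$, which it may change.

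**Procedure Scan**

Input: An element $v$, the list $u_1,\dots,u_m$, and the variable $h$.
Output: The children of $v$.

```
If m = 0, return the empty set.
[Opening test] Test the whole list. If negative, return the empty set.
Set i = 0.
While i < m, do the following:
    Set j = min{i + 2^h, m} and test the block u_{i+1}, ..., u_j.
    If the test is negative, then
        if j - i = 2^h, increase h by 1;
        set i = j.
    If the test is positive, then
        find the first child u_l of the block by binary search,
            using at most h further tests of prefixes of the block;
        record u_l, set i = l, and set h = max{h - 1, 0}.
Return the recorded elements.
```

Call an element, and its scan, *productive* if it has a child.

**Lemma 5.3** *Consider a sequence of scans that starts with $h=0$ and passes $h$ from each scan to the next. Suppose they find $d\ge1$ children in all, and the lists of the productive scans have total length at most $T$. Apart from the opening tests, they make at most*
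$$d\log(1+2T/d)+3d+1+\log n$$
*queries. The blocks selected in the while loop have total length at most $4T$.*

**Proof.** There are exactly $d$ positive blocks. Let $h_1,\dots,h_d$ be the values of $h$ when they are tested. With their binary searches, they cost at most $d+\sum_t h_t$ queries.

Each productive scan has at most one negative block shorter than $2^h$, so there are at most $d$ of these. Every other negative block increases $h$. The variable $h$ decreases at most $d$ times and never exceeds $1+\log n$. Hence there are at most $d+1+\log n$ such blocks.

Each decrease of $h$ from $g$ to $g-1$ can be paired with its own earlier increase from $g-1$ to $g$. That increase was caused by a negative block of length $2^{g-1}$. The negative blocks of one scan are disjoint, so all negative blocks together have length at most $T$. It follows that
$$\sum_t2^{h_t}\le d+2T.$$
By concavity, $\sum_t h_t\le d\log(1+2T/d)$, which proves the query bound. The total length of the blocks is at most $T+(d+2T)\le4T$. □

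**Search Algorithm**

Input: A matroid $M$ given by its port oracle at $e$, and a linear order on $V$.
Output: The component $K$ of $e$, the set $B\cap K$, and a breadth-first tree of $G$ on $K$.

```
Set K = {e} and h = 0, and place e in a queue.
While the queue is nonempty, do the following:
    Remove the first element v from the queue.
    Find the children of v with Procedure Scan.
    Add them to K and to the end of the queue.
Return K, its elements of odd depth, and the tree.
```

In Section 6 we use the *resetting version* of this algorithm, which sets $h=0$ before every scan.

**Theorem 5.1** *If $e$ is neither a loop nor a coloop of $M$, then both versions of the Search Algorithm are correct and run in time $O(r(n-r))$. The version without resetting makes at most $n\log\rho+8n-1$ queries.*

**Proof.** Correctness follows from Lemma 5.2 and Krogdahl's theorem.

Join each productive element of $B$ to one of its children. This gives a matching in $G$, so $B$ has at most $\rho$ productive elements. The same is true of $N$. Consequently the tree has depth at most $2\rho$, and the productive scans have lists of total length at most $2\rho n$.

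There are at most $n$ opening tests. The function $d\log(1+2T/d)$ increases with $d$, and $d\le n$. By Lemma 5.3, the version without resetting makes at most
$$n\log(1+4\rho)+4n+1+\log n\le n\log\rho+8n-1$$
queries. Here we used $1+4\rho\le5\rho$ and $n\ge2$.

We turn to the running time. Keep $U$ in a sorted array, and rebuild it after each productive scan. Moving $i$ or $j$ by one position changes $O(1)$ bits of the query in Lemma 5.2. A block and its binary search therefore take time proportional to the length of the block. Apply Lemma 5.3 to the whole search or, in the resetting version, to each productive scan separately. In either case the productive scans take time $O(\rho n)$ in all.

The opening query for $v$ is $Z$ if $v\in N$, and $Z\cup U$ if $v\in B$. Suppose the previously processed element $v'$ was unproductive and had the same depth as $v$. Then their opening queries differ only on $P(v)\cup P(v')$, and the update takes time $O(\rho)$. In the remaining $O(\rho)$ cases we write the query afresh in time $O(n)$. The total is $O(\rho n)$. □

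## 6 Constructing an e-Based Ear Decomposition

In this section $K$ is the component of $e$, as returned by the search. Let $y_1=e,y_2,\dots,y_p$ be the elements of $N\cap K$ in the order in which they were processed.

**Lemma 6.1** *The sequence $D(y_1),\dots,D(y_p)$ is an $e$-based ear decomposition of $M|K$.*

**Proof.** Let $E_i=C(y_1)\cup\dots\cup C(y_i)$. We show by induction that $E_i=D(y_1)\cup\dots\cup D(y_i)$. For $i=1$, we have $D(e)=C(e)$. For $i\ge2$, the grandparent $y'$ of $y_i$ was processed earlier, so $D(y')\subseteq E_{i-1}$. By Lemma 5.1(a),
$$D(y_i)-E_{i-1}=C(y_i)-E_{i-1},$$
which completes the induction. Call this set $L$.

Every element of $B\cap K$ has a parent, so $E_p=K$. The circuit $D(y_i)$ meets $E_{i-1}$ in $e$, and $L$ contains $y_i$.

It remains to prove that $L$ is minimal. The set $B\cap E_{i-1}$ spans $E_{i-1}$. For each $z\in L$, the set $B+y_i-z$ is a basis containing both $B\cap E_{i-1}$ and $L-z$. So every proper subset of $L$ is independent in $M/E_{i-1}$. If a circuit $C'$ is not contained in $E_{i-1}$, then $C'-E_{i-1}$ is dependent in $M/E_{i-1}$. It therefore cannot be a proper subset of $L$. □

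By Lemma 5.1(b), $D(y)\cap N=P(y)\cap N$. For $b\in B\cap K$, one query decides whether $b\in D(y)$, because
$$b\in D(y)\iff f((B_y\cap K)-b)=0. \tag{3}$$
So at most $r(n-r)$ queries are needed after the search. We now show that the search saves enough of them to pay for itself, up to $O(n)$.

Call a pair $(y,b)\in(N\cap K)\times(B\cap K)$ *settled* if one of its members was still undiscovered when the processing of the other began. Every pair $(e,b)$ is settled, and $D(e)$ consists of $e$ and its children.

**Lemma 6.2** *Let $(y,b)$ be settled, where $y\ne e$, and let $y'$ be the grandparent of $y$. If $b$ is a child of $y$, then $b\in D(y)$. If $b$ is the parent of $y$, then $b\notin D(y)$. In all other cases, $b\in D(y)$ if and only if $b\in D(y')$.*

**Proof.** The first two statements follow from parts (c) and (a) of Lemma 5.1. The members of a settled pair are adjacent only if one is the parent of the other. In the remaining case, therefore, $b\notin C(y)$, and Lemma 5.1(a) applies. □

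**Lemma 6.3** *If there are $\sigma$ settled pairs, then the resetting version of the search makes at most $\sigma+33n$ queries.*

**Proof.** Let $v_1,v_2,\dots$ be the productive elements of one of the two classes $B$ and $N$, in order of processing. Suppose $v_i$ has $d_i$ children. Each child of $v_i$ forms a settled pair with each of $v_1,\dots,v_i$. This gives $\sum_i i\,d_i$ distinct settled pairs.

In each of these pairs, the member from the chosen class is processed first. So the two classes give disjoint sets of pairs, and their two sums total at most $\sigma$.

Apply Lemma 5.3 to the scan of $v_i$, with $T=n$ and $d=d_i$. Since $(1+2n/d)^d\ge 2n$, this scan makes at most
$$2d\log(1+2n/d)+3d$$
queries after its opening test. Put $\lambda=2^{i/2}$. Using $\log(1+x)\le3x/2$, we get
$$\log(1+2n/d)\le\log\lambda+\log\Bigl(1+\frac{2n}{\lambda d}\Bigr)\le\frac i2+\frac{3n}{\lambda d}.$$
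The scan therefore makes at most $i\,d_i+6n\,2^{-i/2}+3d_i$ queries after its opening test.

Sum over $i$ and over both classes, and add at most $n$ opening tests. The result is at most
$$\sigma+\frac{12n}{\sqrt2-1}+3n+n\le\sigma+33n.\qquad\square$$

**Ear Decomposition Algorithm**

Input: A matroid $M$ given by its port oracle at $e$.
Output: An $e$-based ear decomposition of the component of $e$.

```
Order V arbitrarily and run the resetting version of the search.
Let D(y_1) consist of e and its children.
For i = 2, ..., p, do the following:
    Place the elements of P(y_i) that belong to N in D(y_i).
    For each element b of B that lies in K,
        if (y_i, b) is settled, decide whether b is in D(y_i) by Lemma 6.2;
        otherwise, decide it by the query in (3).
Return D(y_1), ..., D(y_p).
```

**Theorem 6.1** *If $e$ is neither a loop nor a coloop of $M$, then the Ear Decomposition Algorithm returns an $e$-based ear decomposition of the component of $e$. It makes at most $r(n-r)+33n$ queries and runs in time $O(r(n-r))$.*

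**Proof.** Correctness follows from Lemmas 6.1 and 6.2 and from (3). After the search, the algorithm makes one query for each unsettled pair. There are at most $r(n-r)-\sigma$ such pairs, so Lemma 6.3 gives the query bound.

An element $w\ne e$ is undiscovered when the processing of $v$ begins exactly when the parent of $w$ is processed no earlier than $v$. Settled pairs can thus be recognized in constant time. Store each $D(y)$ as a bit vector on $B\cap K$ together with the list $P(y)\cap N$. The set $B_y\cap K$ differs from $B\cap K$ in $O(r)$ places, and each query in (3) requires $O(1)$ further changes. Each of the at most $n-r$ circuits therefore takes time $O(r)$. □

The next theorem shows that only the linear term of the query bound can be improved.

**Theorem 6.2** *Let $1\le r\le n-1$. On connected binary matroids with $n$ elements and rank $r$, a randomized algorithm needs at least $r(n-r)-n$ port queries to find an ear decomposition. The same is true for learning the function $f$.*

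**Proof.** Consider the binary matrices $[\,I_r\mid\mathbf 1\mid A\,]$, where $e$ labels the all-ones column and $A$ has $n-r-1$ columns, all nonzero. The fundamental graph of the basis $I_r$ is connected, and it determines $A$. We thus obtain
$$(2^r-1)^{n-r-1}\ge2^{(r-1)(n-r-1)}=2^{\,r(n-r)-n+1}$$
distinct connected matroids. No two have a common ear decomposition, by the fact quoted at the end of Section 3. No two have the same function $f$, by Lehman's theorem.

A deterministic algorithm of cost $q$ has at most $2^q$ outputs, so it is correct on at most $2^q$ of these matroids. To be correct on two thirds of them, it needs $q\ge r(n-r)-n$. □

An ear decomposition mentions every element, so finding one takes time at least $\max\{n,\,r(n-r)-n\}\ge r(n-r)/2$ in the worst case. The time bound of Theorem 6.1 is therefore optimal up to a constant factor.

**Corollary 6.1** *BMP functions of $n-1$ variables can be learned deterministically in time $O(n^2)$ with $n^2/4+O(n)$ membership queries. Every randomized learner needs $n^2/4-O(n)$ queries.*

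**Proof.** The queries $\emptyset$ and $V$ detect the constant functions. If $f$ is not constant, then $e$ is neither a loop nor a coloop. The function $f$ is determined by the component of $e$, so the output in Theorem 6.1 represents it. For the lower bound, take $r=\lfloor n/2\rfloor$ in Theorem 6.2. □

## 7 Simulating Independence and Rank Oracles with a Port Oracle

To find the rank of a set, we need only choose the order appropriately.

**Rank Algorithm**

Input: A connected matroid $M$ given by its port oracle at $e$, and a set $A\subseteq E$.
Output: The rank of $A$.

```
Order V so that the elements of A - e come first.
Run the Search Algorithm, without resetting, to obtain B.
Let k be the number of elements of A that lie in B.
If e is in A and f(A - e) = 0, return k + 1. Otherwise return k.
```

**Theorem 7.1** *Let $M$ be connected, with $n\ge2$. The Rank Algorithm computes the rank of $A$, and so decides whether $A$ is independent. It makes at most $n\log\rho+8n$ port queries and runs in time $O(r(n-r))$.*

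**Proof.** Since $M$ is connected, the search ends with $K=E$ and returns all of $B$. The set $A-e$ is an initial segment of $V$, so $A\cap B$ is a basis of $A-e$. Adding $e$ raises the rank exactly when $f(A-e)=0$. The bounds follow from Theorem 5.1. □

If $V$ is instead ordered by weight, the same search returns a minimum-weight basis of $M\setminus e$. It thus carries out the entire greedy algorithm within the query bound for a single independence test.

## 8 A Lower Bound for Testing Independence

The answer to an independence query is a single bit, so counting outputs gives no useful bound. We show instead that an algorithm cannot obtain this bit without learning most of a hidden partition.

Fix distinct elements $a,a'\in V$, and let $V_0=V-\{a,a'\}$. Let $s$ and $k$ be positive integers with $ks\le n-3$. We choose a random partition $(L_1,S_1,\dots,L_k,S_k)$ of $V_0$, called the *layout*, as follows.

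First choose uniformly a sequence $S=(S_1,\dots,S_k)$ of disjoint $s$-element subsets of $V_0$. Then give each of the other $m=n-3-ks$ elements an independent uniform *level* in $\{1,\dots,k\}$. Let $L_i$ be the set of elements of level $i$. Finally, choose an independent uniform bit $\theta$.

These choices define a graph with distinguished vertices $w_0,\dots,w_k,z$.

- The edge $e$ joins $w_0$ to $z$.
- The elements of $L_i$ are parallel edges joining $w_{i-1}$ to $z$.
- The elements of $S_i$ form a path from $w_{i-1}$ to $w_i$, with new internal vertices.
- The edges $a$ and $a'$ connect $w_k$ to $z$. They are in parallel if $\theta=0$, and in series through a new vertex if $\theta=1$.

The graph is series-parallel and loopless, and it has a Hamilton cycle. Its matroid $M$ is therefore connected, and it has rank $ks+1+\theta$. The pair $\{a,a'\}$ is independent exactly when $\theta=1$. Moreover, $f(X)=1$ exactly when $X$ contains a path from $w_0$ to $z$.

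Say that $X\subseteq V$ *reaches level $i$* if it contains $S_1,\dots,S_{i-1}$ and is disjoint from $L_1,\dots,L_i$. Say that it *passes level $i$* if it also contains $S_i$. Write $H_i=(L_1,S_1,\dots,S_{i-1},L_i)$. Two properties can be read from the graph.

**P1.** If $X$ does not reach level $i$, then $f(X)$ is determined by $X$ and $H_i$.

**P2.** If $X$ contains $S_1,\dots,S_{i-1}$ and does not pass level $i$, then $f(X)=0$ if and only if $X$ reaches level $i$.

Fix a deterministic algorithm for finding $\theta$, viewed as a decision tree of depth at most $q$. Let $X_1,X_2,\dots$ be its queries. Let $t_i$ be the index of the first query that passes level $i$, with $t_i=\infty$ if there is none. Then $t_1\le\dots\le t_k$.

By P1 and P2, no answer before the $t_k$-th depends on $\theta$. In particular, the indices $t_i$ depend only on the layout. If $t_k=\infty$, the algorithm is wrong for one of the two values of $\theta$. Its probability of success is thus at most $\frac12+\frac12\Pr[t_k<\infty]$. Success with probability $2/3$ requires

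$$\Pr[t_k<\infty]\ge1/3. \tag{4}$$

When $t_i<\infty$, let $Y_i$ be the union of those queries among $X_1,\dots,X_{t_i}$ that reach level $i$. For $1\le i<k$, call an element of $L_{i+1}$ *missed* if $t_i<\infty$ and the element is not in $Y_i$.

**Lemma 8.1** *The expected number of missed elements is at most $n/s$.*

**Proof.** Fix $i<k$ and condition on $H_i$. Let $R$ be the part of $V_0$ outside the sets listed in $H_i$.

Consider an auxiliary run of the algorithm, in which queries that reach level $i$ receive the answer 0, and all other queries receive the answer given by P1. This run depends only on $H_i$. By P2, it makes the same queries as the true run, up to and including $X_{t_i}$.

Order the elements of $R$ by their first appearance in a query of the auxiliary run that reaches level $i$. Break ties by a fixed rule, and put last the elements that never appear. This order also depends only on $H_i$. If $t_i<\infty$, then $Y_i\cap R$ is an initial segment of the order, and it contains $S_i$. So every missed element of $L_{i+1}$ comes after all of $S_i$.

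Given $H_i$, the distribution of the layout is invariant under permutations of $R$. If we also condition on the set $S_i\cup L_{i+1}$, then $S_i$ is a uniform $s$-element subset of that set. The expected number of elements of $L_{i+1}$ that come after all of $S_i$ is then $|L_{i+1}|/(s+1)$. Taking expectations and summing over $i$ proves the lemma. □

**Lemma 8.2** *For each value of $S$, there is a family of at most $2^q\binom{q+k}{k}$ assignments of levels with the following property. Whenever $t_k<\infty$, some assignment in the family is correct on every element of $L_1\cup\dots\cup L_k$ that is not missed.*

**Proof.** Suppose $t_k<\infty$. Assign to an element $x$ the level
$$g(x)=1+\max\{i<k:x\in Y_i\},$$
where the maximum of the empty set is 0. An element of $L_j$ lies in no $Y_i$ with $i\ge j$. If $j\ge2$ and it is not missed, then it lies in $Y_{j-1}$. Hence $g$ is correct on every element that is not missed.

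We claim that $g$ is determined by $S$, the sequence of answers, and $t_1,\dots,t_k$. The answers determine the queries. The query $X_{t_i}$ reaches level $i$. By P2, an earlier query reaches level $i$ exactly when it contains $S_1,\dots,S_{i-1}$ and was answered 0. So each $Y_i$ is determined, which proves the claim.

There are at most $2^q$ sequences of answers, and at most $\binom{q+k}{k}$ nondecreasing sequences $t_1,\dots,t_k$. □

**Theorem 8.1** *Let $3\le\kappa\le n/2$. Suppose a randomized algorithm decides whether $\{a,a'\}$ is independent in every connected series-parallel graphic matroid on $E$ of rank at most $\kappa$, using at most $q$ port queries. Then*
$$q\ge n\log\kappa-2n\log\log\kappa-O(n)\qquad\text{and}\qquad q\ge(n-3)/3,$$
*where the implied constant is absolute. The same bounds hold for computing the rank of the matroid.*

**Proof.** Both problems determine $\theta$. For any $s$ and $k$ with $ks+2\le\kappa$, we may therefore fix a deterministic algorithm that satisfies (4).

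For the first bound, we may assume that $\kappa$ exceeds a suitable absolute constant, since otherwise the $O(n)$ term makes the bound trivial. Take
$$s=\lceil\log\kappa\rceil,\qquad k=\lfloor\kappa/s^2\rfloor.$$
Then $k\ge1$, $ks+2\le\kappa$, and $ks\le n/s$. We may also assume $q\le ns$, since otherwise there is nothing to prove. The binomial theorem gives
$$\binom{q+k}{k}\le(1+1/s)^q(1+s)^k\le4^n\,2^{ks}\le2^{3n}.$$

By Lemma 8.1 and Markov's inequality, the probability that more than $12n/s$ elements are missed is at most $1/12$. Put $\ell=m-12n/s$, and note that $\ell\ge n-16n/s$.

Given $S$, the $m$ levels are independent and uniform. A fixed assignment is therefore correct on at least $\ell$ elements with probability at most $2^nk^{-\ell}$. By Lemma 8.2 and (4),
$$\frac13\le\Pr[t_k<\infty]\le\frac1{12}+2^{q+4n}k^{-\ell}.$$
Since $\log k\le s$, it follows that
$$q\ge\ell\log k-4n-2\ge n\log k-20n-2.$$
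Finally, $\log k\ge\log\kappa-2\log\log\kappa-O(1)$, which gives the first bound.

For the second bound, take $s=k=1$. A query $X$ passes level 1 exactly when $X\cap V_0=S_1$. Any other query is answered 0 if $X\cap V_0=\emptyset$, and 1 otherwise. The queries up to $X_{t_1}$ thus follow a sequence that does not depend on the layout. Each query in this sequence passes for at most one of the $n-3$ choices of $S_1$. So (4) gives $q\ge(n-3)/3$. □

Combining Theorems 7.1 and 8.1 gives the following.

**Corollary 8.1** *Let $3\le\kappa\le n/2$. On connected $n$-element matroids with $\rho\le\kappa$, the deterministic and randomized port query complexities of one independence test are both $\Theta(n\log\kappa)$. As $\kappa\to\infty$, both are $(1+o(1))\,n\log\kappa$. In particular, on all connected $n$-element matroids, both are $(1+o(1))\,n\log n$.*

## 9 Conclusions, Extensions and Open Questions

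One search of the fundamental graph of a greedy basis yields tight query bounds for both problems studied in [8]. For ear decompositions, the upper and lower bounds differ by $O(n)$. For independence, they differ by $O(n\log\log n)$, and we do not know the correct second-order term.

Connectedness cannot be dropped from Theorem 7.1, because the port carries no information about the other components of $M$. For a disconnected matroid in which $e$ is neither a loop nor a coloop, the search still finds the component $K$ of $e$ and the rank of $A\cap K$.

Theorem 8.1 concerns a single test on a matroid about which nothing is yet known. Later tests may be cheaper. For a connected binary matroid they require no queries at all, once the ear decomposition is available. For a general connected matroid, it remains open whether polynomially many preliminary port queries can reduce the cost of each later independence test to $O(n)$.

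## References

[1] P. Afshani, M. Agrawal, B. Doerr, C. Doerr, K. G. Larsen, and K. Mehlhorn, The query complexity of a permutation-based variant of Mastermind. arXiv:1812.08480 (2018).

[2] D. Angluin, L. Hellerstein, and M. Karpinski, Learning read-once formulas with queries. *J. ACM* **40** (1993) 185-210.

[3] M. Aprile and R. Ronco, Matroid connectedness and component decomposition: breaking the quadratic barrier. arXiv:2611.23624 (2026).

[4] E. F. Brickell and D. M. Davenport, On the classification of ideal secret sharing schemes. *J. Cryptology* **4** (1991) 123-134.

[5] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, Improved lower bounds for submodular function minimization. arXiv:2207.04342 (2022).

[6] D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla, and S. C. Wong, Faster matroid intersection. *Proc. 60th IEEE Symposium on Foundations of Computer Science* (2019) 1146-1168.

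[7] Y. Cheng, D.-Z. Du, and Y. Xu, A zig-zag approach for competitive group testing. *INFORMS J. Computing* **26** (2014) 677-689.

[8] C. R. Coullard and L. Hellerstein, Independence and port oracles for matroids, with an application to computational learning theory. *Combinatorica* **16** (1996) 189-208.

[9] S. Krogdahl, The dependence graph for bases in matroids. *Discrete Mathematics* **19** (1977) 47-59.

[10] A. Lehman, A solution of the Shannon switching game. *J. Society for Industrial and Applied Mathematics* **12** (1964) 687-725.

[11] H. L. Nguyen, A note on Cunningham's algorithm for matroid intersection. arXiv:1904.04129 (2019).

[12] J. G. Oxley, *Matroid Theory*, second edition. Oxford University Press, Oxford (2011).

[13] V. Raghavan and S. Schach, Learning switch configurations. *Proc. Third Annual Workshop on Computational Learning Theory* (1990) 38-51.
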